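\documentclass{elsart}
\usepackage{amsfonts,amssymb,amsmath}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\M{\mathbf{M}}
\def\eps{\varepsilon}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\HH{\mathcal{H}}
\def\Err{\mathcal{E}}
\def\col{\mathrm{col}}

\begin{document}

\begin{frontmatter}
\title{Modularity spectra and a linear query barrier\\
for sparse generalized random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the cluster structure of a sparse random graph on $n$ vertices
can be seen by examining a vanishing fraction of them. The graph is generated
by an arbitrary bounded kernel under which every vertex has the same constant
expected degree $d>1$, and $\theta\in(0,1)$ is the largest absolute value of a
normalized modularity eigenvalue of the kernel. We prove that $o(n)$ adaptive
neighbourhood queries can distinguish the graph from an Erd\H{o}s--R\'enyi
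graph if and only if $d\theta^4\ge1$. Below this threshold, linearly many
queries are needed. At the threshold, $O(n/\log n)$ suffice, and above it the
optimal exponent is $\log d/(2\log(d\theta^2))$. Above the threshold, the same
exponent suffices to estimate all eigenvalues and eigen-subspaces of a
$k$-cluster model, provided $k$ and $d$ are known, the leading eigenvalue is
strictly dominant, and its eigenvector has distinct coordinates.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{intro}

The aim of this paper is to decide when a small part of a sparse random graph
carries information about its clusters. Bolla~\cite{Bolla} studied the
testability of the large absolute value, or structural, eigenvalues of the
normalized modularity matrix and of their eigen-subspace. Her conclusion is
that spectral clustering may be performed on a suitably selected part of the
graph. That work rests on dense graph limits. In a graph of bounded average
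degree, a bounded random sample spans no edges, so one has to follow edges and
let the selection depend on what has been seen. We allow every such procedure.
Our graphs are the sparse counterparts of the generalized random graphs
in~\cite{Bolla}, with any bounded kernel in place of the block matrix. All
vertices have expected degree $d>1$, and $\theta\in(0,1)$ denotes the spectral
norm of the normalized modularity operator of the kernel.

Our main result is Theorem~\ref{lower}. If $d\theta^4<1$, then no procedure
reading the neighbourhoods of $o(n)$ vertices can tell the graph from an
Erd\H{o}s--R\'enyi graph, or learn anything about the clusters of a fixed set
of vertices. Theorem~\ref{detect} shows that the condition is sharp: already
for $d\theta^4=1$ there is a test with $O(n/\log n)$ queries. For
$d\theta^4>1$, the same two proofs give the query complexity $n^{\gamma+o(1)}$,
where
\begin{equation}\label{gamma}
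 \gamma=\frac{\log d}{2\log(d\theta^2)} .
\end{equation}
In Theorem~\ref{estimate}, we turn to the rest of the spectrum. Consider a
$k$-cluster model with $d\theta^4>1$ and known $k$ and $d$, whose leading
eigenvalue is strictly dominant and whose leading eigenvector separates the
clusters. Then the whole model can be estimated with exponent $\gamma$, however
small its other eigenvalues are.

When the entire graph is available, the relevant condition is the
Kesten--Stigum bound $d\theta^2>1$, see~\cite{KS,DKMZ,MNS,Mas,BLM}. Thus, for
two symmetric clusters and $d^{-1/2}<\theta<d^{-1/4}$, a polynomial time
spectral method finds a partition correlated with the clusters, and yet no
vanishing fraction of the graph betrays their existence. Abbe, Li and
Sly~\cite{ALS} estimate from the entire graph the part of a kernel belonging to
the eigenvalues above the Kesten--Stigum bound. Their use of stars to estimate
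moments of eigenfunctions reappears in Theorem~\ref{estimate}.

Sublinear tests based on collisions of walks go back to Goldreich and
Ron~\cite{GR2}. They were developed for well-clustered graphs
in~\cite{CPS,Chip,Gluch}, and our statistics belong to this family. On the
negative side, the $\Omega(\sqrt n)$ bound of~\cite{GR1} was raised to
$n^{1/2+\Omega(\eps)}$ for noisy parities and for cuts of conductance $\eps$ by
Chiplunkar et al.~\cite{Chip}; see also~\cite{Yos,Mel}. Linear lower bounds for
some NP-hard problems were obtained by reductions in~\cite{BOT}. Basu et
al.~\cite{Basu} study adaptive queries in block models for the different task
of exact recovery from a noisy oracle.

Like~\cite{Chip}, we start from a Fourier expansion over the explored graph.
Its terms are not orthogonal, because the procedure decides which of them
occur. The new tool is an inequality for such adaptively selected expansions
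(Lemma~\ref{chaos}), in the spirit of the self-normalized martingale
inequalities of~\cite{PKL}. It loses a constant factor for each edge outside
the search forest and almost nothing for the edges inside. This is what allows
us to reach $o(n)$ queries.

\section{Preliminaries}
\label{pre}

Let $(\Omega,\pi)$ be a probability space and $W:\Omega^2\to[0,B]$ a symmetric
measurable kernel such that
\begin{equation}\label{reg}
 \int W(x,y)\,\pi(dy)=1\qquad\text{for every }x\in\Omega .
\end{equation}
Fix $d>1$ and put $p=d/n$. In the random graph $G_n(W)$ on $\{1,\dots,n\}$, the
vertices get independent hidden \textit{labels} $\sigma_v$ of law $\pi$. Given
the labels, the pairs $uv$ are joined independently with probabilities
$pW(\sigma_u,\sigma_v)$, see~\cite{BJR}. Thus $G_n(1)$ is the
Erd\H{o}s--R\'enyi graph. Condition~(\ref{reg}) says that the expected degree
does not depend on the label; otherwise, the degrees of boundedly many
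vertices would already distinguish the two graphs.

Let $P$ be the integral operator on $L^2(\pi)$ with kernel $W-1$. It takes
conditional expectation between the labels at the two ends of an edge, with the
trivial factor removed. Denote its eigenvalues by $\mu_1,\mu_2,\dots$ in
decreasing absolute value. We assume throughout that
$$
 0<\theta:=|\mu_1|=\|P\|<1 .
$$
If $\Omega=\{1,\dots,k\}$ and all $\pi_a>0$, we speak of a
\textit{$k$-cluster model}. Its model graph has edge-weights
$w_{ab}=\pi_a\pi_bW(a,b)$, loops included, and generalized degrees $\pi_a$. The
operator $P$ is then unitarily equivalent to the normalized modularity matrix
$$
 \M_D=\bigl(w_{ab}/\sqrt{\pi_a\pi_b}-\sqrt{\pi_a\pi_b}\bigr)_{a,b=1}^k .
$$
By the spectrum we always mean that of the model. The extreme eigenvalues of
the sparse graph itself are dictated by its small components.

\begin{defn}
A query names a vertex and returns the list of its neighbours. An algorithm may
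choose each query using the earlier answers and its own random bits; its
transcript is the record of all these. We say that $W$ is detectable with
$O(q_n)$ queries if, for every $\eps>0$, some algorithm with at most
$C_\eps q_n$ queries distinguishes $G_n(W)$ from $G_n(1)$ with both error
probabilities at most $\eps$, for all large $n$.
\end{defn}

Degree, neighbour and adjacency queries can each be simulated by one such
query. The letters $c,C$ denote positive constants that do not depend on $n$
and may change from line to line. We will use the following facts.

\begin{itemize}
\item[(a)] A given forest with $m$ edges is contained in $G_n(W)$ with
probability $p^m$. This follows from~(\ref{reg}) by removing leaves.

\item[(b)] For $\ell\ge1$, the kernel of $P^\ell$ is at most
$(B/\theta)^2\theta^\ell$ in absolute value. Indeed, $|W-1|\le B$, and for
$\ell\ge2$ the kernel is
$\langle W(x,\cdot)-1,\,P^{\ell-2}(W(y,\cdot)-1)\rangle$.

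\item[(c)] Let $J_0,J_1,\dots$ be the generation sizes of a branching process
with $\mathrm{Bin}(n,p)$ offspring and deterministic $J_0$. For every $b>d$
there are $c,\lambda_0>0$ such that
$$
 \E\exp\Bigl(\lambda\sum_{i\ge0}b^{-i}J_i\Bigr)\le e^{c\lambda J_0}
 \qquad(0\le\lambda\le\lambda_0).
$$
To see this, take $c>(1-d/b)^{-1}$ and then $\lambda_0$ so small that
$\lambda+d(e^{c\lambda/b}-1)\le c\lambda$ on $[0,\lambda_0]$. Conditioning on
the first generation proves the bound for the partial sums by induction.
\end{itemize}

\section{Small modularity norm and indistinguishability}
\label{low}

\begin{thm}\label{lower}
Consider any algorithm making at most $q=q(n)$ queries, and assume that either
\begin{itemize}
\item[(A)] $d\theta^4<1$ and $q=o(n)$, or
\item[(B)] $d\theta^4\ge1$ and $q\le n^{\gamma'}$ with a constant
$\gamma'<\gamma$.
\end{itemize}
Then the total variation distance between its transcripts on $G_n(W)$ and on
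$G_n(1)$ tends to $0$. Further, for every fixed finite vertex-set $S$ and every
bounded measurable $f:\Omega^S\to\mathbb R$, on $G_n(W)$ we have
$$
 \E\bigl(f(\sigma_S)\mid\text{transcript}\bigr)\to\E f(\sigma_S)
 \qquad\text{in probability.}
$$
\end{thm}

Since $q=o(n)$ is arbitrary in (A), it follows that for every $\eps>0$ there is
a $c>0$ such that $cn$ queries leave the total variation distance below $\eps$
for all large $n$.

For the proof we need some terminology and five lemmas. By conditioning on the
random bits, we may take the algorithm to be deterministic. By adding queries,
we may assume that it queries exactly $q\ge\sqrt n$ distinct vertices, and in
case (B) that $q=\lfloor n^{\gamma'}\rfloor$ with $1/2<\gamma'<\gamma$. In the
lemmas, the algorithm runs on $G_n(1)$. Put
$$
 s=|S|,\qquad \delta=q/n,\qquad \zeta=(\log(1/\delta))^{-1/2}.
$$
Then $\delta$, $\zeta$ and $\delta^\zeta$ all tend to $0$.

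Split the query of $v$ into \textit{steps}, each revealing one not yet revealed
pair $vw$, in increasing order of $w$. Given the past, this pair is
\textit{present} with probability $p$, and \textit{absent} otherwise. Let $R_t$
be the set of pairs revealed in the first $t$ steps, and $R$ the set of all
revealed pairs.

The vertices of $S$ count as \textit{discovered} from the beginning. Any other
vertex is discovered when it is first named in a query or first found in a
present pair. If $vw$ is present and $w$ was undiscovered before the step, then
$vw$ is a \textit{tree edge} and $v$ is the \textit{parent} of $w$. The tree
edges form a rooted forest, with the roots on top. All other revealed pairs,
present or absent, are \textit{links}. Note that both ends of a present link
were discovered before it was revealed.

For $e\in R$, put $\xi_e=\omega_e=1$ if $e$ is present, and $\xi_e=-p/(1-p)$,
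$\omega_e=p$ if it is absent. For $F\subseteq R$, let $\xi(F)$ and $\omega(F)$
be the products of these numbers over $F$, and let $j(F)$ be the number of
links in $F$. We call $\omega(F)$ the \textit{weight} of $F$.

We regard a set $F$ of pairs as a graph on the set $V(F)$ of their ends. It is
\textit{admissible} if it is nonempty and each of its vertices outside $S$ has
degree at least 2. If an admissible $F\subseteq R$ has $m$ edges, $j$ links and
$v$ vertices outside $S$, then
\begin{equation}\label{excess}
 0\le m-v\le j\qquad\text{and}\qquad j\ge1 .
\end{equation}
Indeed, the $m-j$ tree edges have distinct lower ends, all outside $S$. If
$j=0$, some tree of the forest would contain two leaves of $F$, hence two
vertices of $S$; but these are roots.

\begin{lem}\label{two}
Let $r\ge1$ be an integer. Put $\varphi(z,u)=(z^2/u)^r$ for $u>0$, and
$\varphi(0,0)=0$. There is a $\kappa=\kappa(r)\ge1$ such that for $0<p\le1/2$,
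for all $(z,u)$ and $(z',u')$ in the domain of $\varphi$, and for both
$u^+=u+\kappa u'$ and $u^+=\kappa u+u'$,
$$
 p\,\varphi(z+z',u^+)+(1-p)\,\varphi\Bigl(z-\frac{pz'}{1-p},\,u+\kappa pu'\Bigr)
 \le\varphi(z,u)+2p\,\varphi(z',u').
$$
\end{lem}

\begin{pf}
Let $\rho=|z|/\sqrt u$ and $\varrho=|z'|/\sqrt{u'}$, with $0/0=0$. By the
Cauchy--Schwarz inequality and convexity, the second $\varphi$ on the left is
at most
$$
 (\rho^2+4p\varrho^2/\kappa)^r\le
 \rho^{2r}+p\bigl[(\rho^2+4\varrho^2/\kappa)^r-\rho^{2r}\bigr].
$$
The first $\varphi$ is at most $Q^{2r}$, where $Q=\rho/\sqrt\kappa+\varrho$ if
$u^+=\kappa u+u'$, and $Q=\rho/\sqrt2+\varrho/\sqrt\kappa$ if
$u^+=u+\kappa u'$ and $\kappa u'\ge u$. In these two cases it suffices that
$$
 (\rho^2+4\varrho^2/\kappa)^r-2\rho^{2r}+Q^{2r}-2\varrho^{2r}\le0 .
$$
This expression is homogeneous in $(\rho,\varrho)$. On $\max(\rho,\varrho)=1$,
it converges uniformly, as $\kappa\to\infty$, to a function not exceeding
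$-1/2$. So the inequality holds for large $\kappa$.

There remains the case $u^+=u+\kappa u'$ with $x^2:=\kappa u'/u<1$. We may take
$u=1$, $z=\rho$ and $|z'|=|x|\varrho/\sqrt\kappa$. The numbers
$b_1=(1+x^2)^{-r}$ and $b_0=(1+px^2)^{-r}$ satisfy
$$
 pb_1+(1-p)b_0\le1-px^2/2,\qquad |b_1-b_0|\le rx^2 .
$$
Expand the left side of the lemma in powers of $z'$. The linear term is
$2r\rho^{2r-1}z'p(b_1-b_0)$, and the term of degree $i\ge2$ is at most
$2p\binom{2r}{i}\rho^{2r-i}|z'|^i$. Hence the left side is at most
$$
 \rho^{2r}+px^2\Bigl[-\frac{\rho^{2r}}2+
 C_r\sum_{i=1}^{2r}\rho^{2r-i}\Bigl(\frac{\varrho}{\sqrt\kappa}\Bigr)^i\Bigr].
$$
By the same homogeneity argument, the bracket is at most $2\varrho^{2r}$ for
large $\kappa$. \qed
\end{pf}

\begin{lem}\label{chaos}
Let $r$ and $\kappa$ be as in Lemma~\ref{two}. For any fixed family
$\mathcal A$ of admissible graphs and fixed real numbers $c_F$, the sums
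$$
 Z=\sum_{F\in\mathcal A,\,F\subseteq R}c_F\,\xi(F),\qquad
 U=\sum_{F\in\mathcal A,\,F\subseteq R}c_F^2\,\omega(F)\,\kappa^{5j(F)}
$$
satisfy $\E\,\varphi(Z,U)\le\sum_{F\in\mathcal A}(2p)^{|F|}$.
\end{lem}

\begin{pf}
Suppose that step $t$ reveals $e=vw$, where $v$ is being queried. Call this
step \textit{special} for a set $I$ of pairs if $w$ was undiscovered before the
step and lies in exactly one pair of $I$. This does not depend on the outcome
of the step. Put $u_0(F)=1$, and obtain $u_t(F)$ from $u_{t-1}(F)$ by
multiplying with the following factor.
\begin{center}
\begin{tabular}{l|cc}
 & $e\in F$ & $e\notin F$\\ \hline
$e$ absent & $\kappa p$ & $1$\\
$e$ present, step not special for $F\setminus R_t$ & $\kappa$ & $1$\\
$e$ present, step special for $F\setminus R_t$ & $1$ & $\kappa$
\end{tabular}
\end{center}
For $I$ disjoint from $R_t$, let
$$
 Z_t(I)=\sum_F c_F\,\xi(F\cap R_t),\qquad U_t(I)=\sum_F c_F^2\,u_t(F),
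$$
where both sums run over the $F\in\mathcal A$ with $F\setminus R_t=I$.

Let $(z,u)$ and $(z',u')$ be the values of $(Z_{t-1},U_{t-1})$ at $I$ and at
$I\cup\{e\}$. Then $Z_t(I)=z+\xi_ez'$. Further, $U_t(I)$ equals $u+\kappa pu'$
if $e$ is absent, and one of the two values $u^+$, chosen before the step, if
$e$ is present. By Lemma~\ref{two},
$$
 \Psi_t=\sum_{I:\,I\cap R_t=\emptyset}(2p)^{|I|}\,\varphi(Z_t(I),U_t(I))
$$
is a nonnegative supermartingale, and
$\Psi_0\le\sum_{F\in\mathcal A}(2p)^{|F|}$. After the last step,
$Z_t(\emptyset)=Z$. It remains to show that $U_t(\emptyset)\le U$ at that time,
that is, that an admissible $F\subseteq R$ with $j$ links collects at most $5j$
factors $\kappa$.

The steps revealing links give exactly $j$ factors. A step revealing a tree
edge $e=vw$ can give one only if $w\in V(F)\setminus S$, and each $w$ belongs
to at most one such step. Suppose that $w$ has degree 2 in $F$ and meets no
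link of $F$. All pairs at $w$ revealed before $e$ are absent, so they are not
in $F$. If $e\in F$, one edge of $F$ at $w$ remains and the step is special. If
$e\notin F$, two remain and the step is not special. In both cases the factor
is 1. Finally, at most $2j$ vertices meet a link of $F$, and by~(\ref{excess}),
at most $2j$ vertices outside $S$ have degree greater than 2. \qed
\end{pf}

The next three lemmas estimate the nonnegative sum $U$. First we show that
graphs with many links are rare. Let $\G_0$ be the event that at most $3dq$
vertices are discovered. As there are at most $qn$ steps, $\P(\G_0)\to1$.

\begin{lem}\label{links}
There is a constant $C_0$ such that $\sum p^m\le C_0^m$, where the sum runs
over all admissible graphs with $m$ edges on $\{1,\dots,n\}$. Further, for
large $n$, the total weight $\omega_{m,j}$ of the admissible $F\subseteq R$
with $m$ edges and $j$ links satisfies
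$$
 \E(\omega_{m,j};\G_0)\le C_0^m(3d\delta)^{j/2}.
$$
\end{lem}

\begin{pf}
We use $1/v!\le e^{v+s}(v+s)^{-v}$. The graphs with $v\le m$ vertices outside
$S$ contribute to the first sum at most
$$
 \frac{n^v}{v!}\Bigl(\frac{e(v+s)^2}{m}\Bigr)^mp^m\le
 C^m\Bigl(\frac{v+s}{n}\Bigr)^{m-v}\le C^m ,
$$
which gives the first claim.

For the second, divide the $v$ vertices of $F$ outside $S$ into three kinds.
There are $m-j$ vertices joined to their parent by an edge of $F$. There are
$v_0$ vertices that are never discovered. The remaining $b=v-(m-j)-v_0$ form
the third kind. A vertex of the second kind meets at least two links of $F$,
and every link has a discovered end, so $v_0\le j/2$. On $\G_0$ we also have
$v+s-v_0\le3dq$.

The \textit{address} of a vertex of the third kind is its rank in the order of
discovery. The address of any other vertex is its name. To describe $F$, number
its vertices outside $S$ in any of $v!$ ways, and record their kinds and
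addresses, the edges, and which edges are present.

Both addresses of a present edge of $F$ are assigned before that edge is
revealed. Indeed, the only end that may still be undiscovered is the lower end
of a tree edge, and it is addressed by name. Now fix a description with $a$
absent edges. Before each step we know whether the next pair bears the
addresses of one of its $m-a$ present edges. The description is realized only
if all these $m-a$ steps occur and succeed, which has probability at most
$p^{m-a}$. The weight is then $p^a$. So the contribution of given $v$ and $v_0$
is at most
$$
\begin{aligned}
 \frac{3^v2^m}{v!}\Bigl(\frac{e(v+s)(v+s-v_0)}{m}\Bigr)^m n^{v-b}(3dq)^bp^m
 &\le C^m\Bigl(\frac{v+s-v_0}{n}\Bigr)^{m-v}(3d\delta)^b\\
 &\le C^m(3d\delta)^{j-v_0}.
\end{aligned}
$$
Summing over $v$ and $v_0\le j/2$ finishes the proof. \qed
\end{pf}

We now fix a number $\beta$ with
\begin{equation}\label{beta}
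 1<\beta<\theta^{-4}.
\end{equation}
In case (A), take any $\beta\in(d,\theta^{-4})$. In case (B), take
$\beta=d_1^{\,2-1/\gamma'}$ with $d_1>d$ close enough to $d$; this is possible
because $d^{\,2-1/\gamma}=\theta^{-4}$.

Let $D_y(x)$ be the set of descendants of $x$ that lie $y$ levels below it in
the final forest, with $D_0(x)=\{x\}$. Let $\col(u)$ be the number of present
links at $u$. The \textit{load} of $x$ is
$$
 \ell(x)=1+\sum_{y\ge0}\beta^{-y}\sum_{u\in D_y(x)}(\col(u)+\delta).
$$
Given $K$, call $F\subseteq R$ \textit{tame} if
$\sum_{x\in V(F)}\ell(x)\le K|F|$, and \textit{wild} otherwise.

\begin{lem}\label{load}
For every constant $A\ge1$ there are $K=K(n)\ge1$ with $K^\zeta\to1$ and an
event $\G\subseteq\G_0$ with $\P(\G)\to1$ such that every nonempty set $F$ of
pairs satisfies
$$
 \E\bigl(\omega(F);\,F\subseteq R,\ F\text{ is wild},\ \G\bigr)\le(p/A)^{|F|}.
$$
\end{lem}

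\begin{pf}
In case (A), let $\G=\G_0$ and $m=|F|$. For fixed $y$, the sets $D_y(x)$,
$x\in V(F)$, are disjoint and lie within distance $y$ of $V(F)$. Explore the
random graph by breadth-first search from $V(F)$, ignoring the pairs of $F$.
This search is dominated by the branching process of fact (c) with $J_0=2m$,
taken independent of the pairs of $F$. Here $J_i$ bounds the number of vertices
at distance $i$, and $J_{i+1}$ bounds the number of new edges found from them.
Therefore
$$
 \sum_{x\in V(F)}\ell(x)\le C\sum_{y\ge0}\beta^{-y}\sum_{i\le y+1}J_i
 \le C\sum_{i\ge0}\beta^{-i}J_i .
$$
By fact (c), the right side exceeds $Km$ with probability at most $(2A)^{-m}$
if $K$ is a large constant. The product over $F$ of 1 for present and $p$ for
absent pairs is independent of this event and has mean at most $(2p)^m$. This
settles case (A).

In case (B), we show that with probability tending to 1, every load is
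$O(\log^2n)$. Then for a suitable $K=O(\log^2n)$ no graph is wild, and
$K^\zeta\to1$ because $\zeta=O((\log n)^{-1/2})$.

By fact (c) with $b=d_1$ and a union bound, with probability tending to 1 the
event $\G_0$ holds and, for all $x$ and $y$,
$$
 |D_y(x)|\le C\min(d_1^y,q)\log n\le
 C(d_1^y)^{2-1/\gamma'}q^{1/\gamma'-1}\log n\le C\beta^y\delta^{-1}\log n .
$$
Fix $x$ and $y$. Consider the steps before which both ends of the pair are
discovered and at least one of them is in $D_y(x)$. This property is known
before the step. If $X$ of the first $M$ such steps reveal present pairs, then
$e^{X-2pM}$ is a supermartingale. So at the end, $X\le2pM+3\log n$ except with
probability $n^{-3}$. On $\G_0$ we have $M\le3dq|D_y(x)|$. Hence, with
probability tending to 1, for all $x$ and $y$,
$$
 \sum_{u\in D_y(x)}(\col(u)+\delta)\le C\delta|D_y(x)|+6\log n\le C\beta^y\log n .
$$
The levels $y\le2\log_\beta n$ thus contribute $O(\log^2n)$ to the load. The
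other levels contribute at most 1 together, since
$\sum_u(\col(u)+\delta)\le n^2$. \qed
\end{pf}

The next lemma explains the fourth power in the threshold. Moving up in the
forest involves no choice, and every path can be traversed so that at most half
of its edges lead down. Hence the number of subgraphs grows only like
$\beta^{m/2}$, while each of them will enter $U$ with a factor close to
$\theta^{2m}$.

\begin{lem}\label{count}
For all constants $\kappa_1\ge1$ and $0<\eta<\beta^{-1/2}$,
$$
 \sum_{F\subseteq R\text{ admissible}}\omega(F)\,\kappa_1^{j(F)}\eta^{|F|}\to0
 \qquad\text{in probability.}
$$
\end{lem}

\begin{pf}
Choose $\eps>0$ with $\eta\beta^{1/2}e^{8\eps}<1$. Apply Lemma~\ref{load} with
$A=2\max(C_0,d)$, and work on $\G$. Call $F$ \textit{crowded} if
$j(F)>\zeta|F|$.

\textit{Crowded and wild graphs.} By Lemma~\ref{links}, the crowded graphs
contribute in expectation at most
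$\sum_{m\ge1}m\bigl(C_0\kappa_1(3d\delta)^{\zeta/2}\bigr)^m\to0$.
By~(\ref{excess}), every other admissible graph has $m\ge1/\zeta$ edges. The
wild ones among them contribute in expectation at most
$\sum_{m\ge1/\zeta}\kappa_1^{\zeta m}2^{-m}\to0$. It remains to treat the tame
graphs that are not crowded.

\textit{An encoding.} Put $h(x)=1$ if $x$ is ever discovered, and $h(x)=\delta$
otherwise. A \textit{move} from $x$ is a walk of one of the following three
types. Each has a \textit{price}, in which $\Lambda$ is a parameter.
\begin{itemize}
\item An \textit{ascent} goes up $i\ge1$ tree edges. Its price is
$\Lambda^{-1}e^{-\eps i}$.
\item A \textit{crossing} goes down $y\ge0$ tree edges to a vertex $u$, and
then along a link $uv$. Its price is
$\Lambda^{-1}\beta^{-y}\omega_{uv}h(v)/h(u)$.
\item A \textit{descent} goes down $y\ge1$ tree edges. Its price is
$\Lambda^{-1}\beta^{-y}\delta$.
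\end{itemize}
If $u$ is discovered, the sum of $\omega_{uv}h(v)/h(u)$ over the links at $u$
is at most $\col(u)+3dqp+np\delta\le\col(u)+4d^2\delta$. If $u$ is never
discovered, it is isolated in the forest, and this sum is at most
$qp/\delta=d$. So the total price of the moves from $x$ is at most
$C\ell(x)/\Lambda$. Take $\Lambda=CK/\eps\ge1$. Then the moves from the
vertices of a tame graph with at most $m$ edges have total price at most
$\eps m$. Also, $\Lambda^{4\zeta}\le e^\eps$ for large $n$.

Fix a vertex-set $X$. A \textit{code} of an edge-set $E$ is a partition of $E$
into moves, listed so that each move starts in $X$ or on an earlier move.
Consider any family of distinct edge-sets $E$, each with one chosen code, and
let $\Pi(E)$ be the product of the prices in that code. Suppose that for each
$E$, the moves from $X\cup V(E)$ have total price at most $\eps m$. We claim
that
\begin{equation}\label{kraft}
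 \sum_E\Pi(E)\le e^{\eps m}.
\end{equation}
To see this, select all moves independently, a move of price $a$ with
probability $a/(1+a)$. With probability at least $\Pi(E)e^{-\eps m}$, the
selected moves from $X\cup V(E)$ are exactly those in the code of $E$. In that
case, $E$ is the union of the selected moves reachable from $X$. So these
events are disjoint, and~(\ref{kraft}) follows.

\textit{Paths.} Let $m\ge1/\zeta$, and consider the tame paths in $R$ with
$m-1$ edges and at most $\zeta m$ links. Direct each of them so that at most
half of its edges are tree edges leading down, and let $x$ be its first vertex.
A path in a rooted forest goes first up and then down. Hence our path has a
code from $X=\{x\}$ consisting of ascents, crossings, and possibly one final
descent. There are at most $2\zeta m+2\le4\zeta m$ moves.

The ratios of $h$ telescope, because the ends of tree edges are discovered. If
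the last vertex is undiscovered, there is no final descent. So in every case
$$
 \Pi(E)\ge e^{-2\eps m}\beta^{-m/2}\,\omega(E)\,\delta/h(x).
$$
Since $\sum_xh(x)/\delta\le(3d+1)n$, by~(\ref{kraft}) these paths have total
weight at most $(3d+1)ne^{3\eps m}\beta^{m/2}$. By Lemma~\ref{load}, the wild
paths with $m-1$ edges have expected total weight at most $n2^{1-m}$ on $\G$.

\textit{Cycles.} Put $z=\beta^{-1/2}e^{-4\eps}$, and let $\Gamma$ be the sum of
$\omega(F)z^{|F|}$ over all cycles $F\subseteq R$. We claim that $\Gamma$ is
bounded in probability. The crowded cycles were handled above. Any other cycle
arises when some step closes a path with $m-1$ edges and at most $\zeta m$
links, where $m\ge1/\zeta$. Each path is closed at most once, and the closing
pair has conditional expected weight at most $2p$.

So the contribution of these cycles is a sum of nonnegative increments, one for
each step. The sum $\Gamma'$ of their conditional expectations is at most $2p$
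times the sum of $z^m\omega(E)$ over the above paths $E$. By the bounds just
obtained, $\Gamma'$ is bounded in probability. Stop before the partial sums of
$\Gamma'$ exceed $a$. Markov's inequality shows that the contribution exceeds
$a^2$ with probability at most $1/a+\P(\Gamma'>a)$, which proves the claim.

\textit{General graphs.} Let $F$ be tame and admissible, with $m$ edges and
$j\le\zeta m$ links. Let $F_0$ be the union of a maximal, possibly empty,
family of vertex-disjoint cycles in $F$. Put $X=V(F_0)\cup(S\cap V(F))$, and
call the vertices of $X$ known.

Take an unused edge of $F\setminus F_0$, and extend it in both directions until
known vertices are reached. This is possible because the unknown vertices have
degree at least 2 and span no cycle. We obtain a path, possibly with coinciding
ends, which we call an \textit{ear}. Declare its vertices known, and repeat.
Each ear has one more edge than new vertices, so by~(\ref{excess}) there are at
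most $j$ ears.

Direct each ear so that at most half of its edges lead down. If its last vertex
is never discovered, then its last edge is a link. In that case, encode this
link backwards as a crossing with $y=0$, whose ratio of $h$ is $1/\delta\ge1$,
and remove it from the ear. Now the ear ends at a discovered vertex that has
already been reached. Up to its last link, encode it by ascents and crossings.
Encode the remaining forest path by at most two ascents, one from each of its
ends. The ratios of $h$ along the ear multiply to at least 1.

This gives a code of $F\setminus F_0$ from $X$ with at most $j$ crossings, at
most $3j$ ascents, and no descents. Therefore
$$
 \Pi(F\setminus F_0)\ge e^{-2\eps m}\beta^{-(m-|F_0|)/2}\,\omega(F\setminus F_0).
$$
Apply~(\ref{kraft}) for each choice of $F_0$ and of $S\cap V(F)$. The total
weight of our graphs with $m$ edges is at most
$$
 2^se^{3\eps m}\beta^{m/2}\sum_{|F_0|\le m}\omega(F_0)\beta^{-|F_0|/2}
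 \le2^se^{7\eps m}\beta^{m/2}e^\Gamma .
$$
For large $n$ we have $\kappa_1^\zeta\le e^\eps$. So these graphs contribute at
most $2^se^\Gamma\sum_{m\ge1/\zeta}(\eta\beta^{1/2}e^{8\eps})^m$, which tends
to 0 in probability. \qed
\end{pf}

\begin{pf}(Theorem~\ref{lower}).
With the transcript fixed, average over independent labels to define
$$
 L_f=\E_\sigma\Bigl[f(\sigma_S)\prod_{uv\in R}
 \bigl(1+\xi_{uv}(W(\sigma_u,\sigma_v)-1)\bigr)\Bigr].
$$
Then $L_1$ is the likelihood ratio of the transcript on $G_n(W)$ with respect
to $G_n(1)$, and $L_f/L_1$ is the conditional expectation in the theorem. It
suffices to show that $L_f\to\E f$ in probability on $G_n(1)$ whenever
$|f|\le1$. Indeed, the total variation distance $\E(1-L_1)^+$ then tends to 0,
and so convergence in probability carries over to $G_n(W)$.

Expanding the product gives $L_f=\sum_{F\subseteq R}c_F\,\xi(F)$, where
$$
 c_F=\E_\sigma\Bigl[f(\sigma_S)\prod_{uv\in F}(W(\sigma_u,\sigma_v)-1)\Bigr].
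$$
Here $c_\emptyset=\E f$. By~(\ref{reg}), every other $c_F$ vanishes unless $F$
is admissible.

Let $F\subseteq R$ be admissible, with $m,j,v$ as in~(\ref{excess}). Cut it at
the vertices of $S$ and at its $v'$ other vertices of degree at least 3. It
falls into $m'$ paths and at most $j$ uncut cycles. From $m'-v'=m-v$ and
$2m'\ge3v'$ we get $m'\le3j$. Integrating out the inner labels of each piece
and using fact (b), we obtain
$$
 |c_F|\le(B/\theta)^{8j}\,\theta^m .
$$

By~(\ref{beta}), we can choose $b>1$ with $\eta:=b^2\theta^2<\beta^{-1/2}$.
Then choose $r$ with $b^r\ge4C_0$. Let $Z_m$ and $U_m$ be the sums of
Lemma~\ref{chaos} for the family of all admissible graphs with $m$ edges. By
Lemmas~\ref{chaos} and~\ref{links}, for every $a>0$,
$$
 \P(Z_m^2>ab^mU_m\text{ for some }m)\le a^{-r}\sum_{m\ge1}(2C_0b^{-r})^m\le a^{-r}.
$$
Outside this event, the Cauchy--Schwarz inequality gives
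$$
 (L_f-\E f)^2=\Bigl(\sum_{m\ge1}Z_m\Bigr)^2\le\frac a{b-1}\sum_{m\ge1}b^{2m}U_m
 \le\frac a{b-1}\sum_{F}\omega(F)\,\kappa_1^{j(F)}\eta^{|F|},
$$
where $\kappa_1=\kappa^5(B/\theta)^{16}$ and $F$ runs over the admissible
subsets of $R$. By Lemma~\ref{count}, the right side tends to 0 in probability.
As $a$ is arbitrary, the theorem follows. \qed
\end{pf}

The theorem also gives worst-case bounds for estimating cuts. By an
$\alpha$-approximation of a quantity we mean an output that lies between
$\alpha$ times the quantity and the quantity itself with probability at least
$2/3$.

\begin{cor}
For every $\alpha\in(0,1]$ there is a $d_0$ such that an $\alpha$-approximation
of the maximum Newman--Girvan modularity of graphs with average degree at most
$d_0$ requires $\Omega(n)$ queries. So does a $0.884$-approximation of the
maximum cut of graphs with average degree at most $201$.
\end{cor}

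\begin{pf}
Let the labels be uniform signs. For $W(x,y)=1+\theta xy$, the planted
partition has modularity $\theta/2+o(1)$ with high probability. McDiarmid and
Skerman~\cite{MS} proved that the maximum modularity of $G_n(1)$ is at most
$C/\sqrt d$ with high probability, with an absolute constant $C$. Take
$\theta=d^{-1/4}/2$ and $d$ large, and apply Theorem~\ref{lower}(A).

For the cut, take $W(x,y)=1-\theta xy$ with $d=200$ and $\theta=0.265$, so that
$d\theta^4<1$. With high probability both graphs have $(100+o(1))n$ edges, and
the planted cut contains a fraction $0.6325+o(1)$ of them. By Hoeffding's
inequality and a union bound, no cut of $G_n(1)$ contains a fraction above
$1/2+\sqrt{(\log2)/d}+o(1)<0.5589$. The ratio is less than $0.884$. \qed
\end{pf}

For comparison, the linear lower bound of~\cite{BOT} for the maximum cut
applies to factors above $16/17$, in graphs of bounded maximum degree.

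\section{Testability of the structural eigenvalues and eigen-subspaces}
\label{up}

\begin{thm}\label{detect}
If $d\theta^4=1$, then $W$ is detectable with $O(n/\log n)$ queries. If
$d\theta^4>1$, then $W$ is detectable with $O(n^\gamma)$ queries.
\end{thm}

Both this theorem and the next use the following search. Its parameters are $N$
and $t$, where $t\to\infty$ and $q:=Nd^t=o(n)$. Let $V_0=\{1,\dots,N\}$. At
stage $s=0,\dots,t$, query all vertices of $V_s$. A vertex is \textit{fresh} at
this stage if it is outside $V_0$ and has no neighbour in
$V_0\cup\dots\cup V_{s-1}$. Let $V_{s+1}$ consist of the fresh vertices having
exactly one neighbour in $V_s$, called their parent. Write $n_s$ for the number
of fresh vertices, and put
$$
 \alpha_s=\frac{n_s}{n}\,e^{-p|V_s|},\qquad a_s=\alpha_s\cdots\alpha_{t-1}.
$$
For $A\subseteq V_s$, let $A^*$ be the set of its descendants in $V_t$, and
write $b^*=\{b\}^*$. Counting paths and pairs of paths by fact (a), we get
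\begin{equation}\label{sizes}
 \E|V_s|\le Nd^s,\qquad \E(n-n_s)\le CNd^s,\qquad
 \E\sum_{b\in V_s}|b^*|^2\le Cqd^{t-s}.
\end{equation}
So the expected number of queries is $O(q)$. Also
$\E\sum_{s\le t}(1-\alpha_s)=O(q/n)$, whence $a_0\to1$ and $\alpha_t\to1$ in
probability.

The information carried by a vertex-set $A$ is the function
$$
 Y(A)=\sum_{v\in A}(W(\cdot,\sigma_v)-1)\in L^2(\pi),
$$
whose integral is zero. Put
$\Delta_s=n^{-1}\bigl(1+\sum_{i\le s}\|Y(V_i)\|\bigr)$.

Let $\F_s$ be generated by the forest on $V_{\le s}=V_0\cup\dots\cup V_s$, by
its labels, and by the sets of fresh vertices up to stage $s$. Put
$$
 \Pi_s(x)=\prod_{v\in V_{\le s}}(1-pW(x,\sigma_v))
 =\exp\bigl(-p|V_{\le s}|-pY(V_{\le s})(x)+O(1/n)\bigr),
$$
and $\Pi_{-1}=1$. Given $\F_s$, the fresh vertices have independent labels with
density proportional to $\Pi_{s-1}$, and their pairs with $V_s$ are unexposed.
Define $g_s$ by $1+g_s=e^{p|V_s|}\Pi_s/\int\Pi_{s-1}\,d\pi$. The functions
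$pY(V_{\le s})$ are uniformly bounded and have zero integral. Hence, pointwise,
$$
 g_s=-pY(V_{\le s})+O\bigl(p^2Y(V_{\le s})^2+\Delta_s^2+1/n\bigr),
$$
and therefore
\begin{equation}\label{g}
 \|g_s\|\le C\Delta_s,\qquad \Bigl|\int g_s\,d\pi\Bigr|\le C(\Delta_s^2+1/n),
 \qquad\|g_s\|_\infty\le C|V_{\le s}|/n .
\end{equation}
Let $J\subseteq V_s$ with $|J|\le2$. A given fresh vertex has its label in $dx$
and has exactly $J$ as its set of neighbours in $V_s$ with conditional
probability
\begin{equation}\label{fresh}
 (1+O(1/n))\,e^{-p|V_s|}(1+g_s(x))\prod_{v\in J}pW(x,\sigma_v)\;\pi(dx).
\end{equation}

Let $A\subseteq V_s$ be $\F_s$-measurable, and let $A'$ be the set of its
children. Let $\chi$ be a bounded function on $\Omega$ with values in a Hilbert
space. By~(\ref{g}), (\ref{fresh}) and the independence of the fresh vertices,
\begin{equation}\label{step}
\begin{gathered}
 \sum_{u\in A'}\chi(\sigma_u)=d\alpha_s\int\chi\cdot(|A|+Y(A))\,d\pi+\Err_s,\\
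 \E(\|\Err_s\|\mid\F_s)\le C\bigl(|V_s|^{1/2}+|V_s|\Delta_s\bigr).
\end{gathered}
\end{equation}
The two error terms bound the standard deviation and the bias, respectively.
For $\chi(x)=W(\cdot,x)-1$, this reads $Y(A')=d\alpha_sPY(A)+\Err_s$.

\begin{lem}\label{growth}
Assume that $d\theta^2>1$, and let $K\ge1$. Let $\HH$ be the event that
$\|Y(V_s)\|\le K\sqrt N(d\theta)^s$ for all $s\le t$. Then
$\P(\HH)\ge1-C/K-Cq/n$. Further, every $\F_s$-measurable $A\subseteq V_s$
satisfies
$$
 \E\bigl(\|Y(A^*)-a_s(dP)^{t-s}Y(A)\|;\HH\bigr)\le
 C\sqrt N(d\theta)^t\bigl((d\theta^2)^{-s/2}+Kq/n\bigr).
$$
The constant $C$ does not depend on $N$, $K$ or $s$.
\end{lem}

\begin{pf}
Let $\HH_i\in\F_i$ be the event that the bound defining $\HH$ holds up to stage
$i$. On this event $\Delta_i\le CK\sqrt N(d\theta)^i/n$. By~(\ref{sizes})
and~(\ref{step}),
\begin{equation}\label{err}
 \E(\|\Err_i\|;\HH_i)\le C\sqrt N(d\theta)^i
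 \bigl((d\theta^2)^{-i/2}+KNd^i/n\bigr).
\end{equation}
Each stage multiplies the earlier errors by at most $d\theta$. Summing over
$s\le i<t$ gives the second claim. For the first, take $A=V_0$. If $\HH$ fails,
then by looking at the first failure we see that
$$
 \|Y(V_0)\|+\sum_{i<t}(d\theta)^{-i-1}\|\Err_i\|\,1_{\HH_i}>K\sqrt N .
$$
The left side has mean at most $C\sqrt N(1+Kq/n)$, and Markov's inequality
applies. \qed
\end{pf}

The functions $Y(A)$ are hidden, but their inner products can be estimated. For
distinct $u,v\in V_t$, let $\nu_{uv}$ be the number of fresh vertices at stage
$t$ whose neighbours in $V_t$ are exactly $u$ and $v$. With
$\tau=d^2\alpha_t/n$, define for $A,A'\subseteq V_t$ the observable quantity
$$
 T(A,A')=\sum_{u\in A,\ v\in A',\ u\ne v}(\nu_{uv}/\tau-1).
$$
(On the negligible event $\tau=0$, put $T=0$.) Let $A$ and $A'$ be
$\F_t$-measurable, and write $Y=Y(A)$, $Y'=Y(A')$. By~(\ref{fresh}), the
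conditional mean of $T(A,A')$ is
$$
 \int(|A|+Y)(|A'|+Y')(1+g_t)\,d\pi-|A||A'|+O(|A|).
$$
So by~(\ref{g}),
\begin{equation}\label{mean}
\begin{aligned}
 \E(T(A,A')\mid\F_t)=\langle Y,Y'\rangle+O\bigl(&\|g_t\|_\infty\|Y\|\|Y'\|
 +\Delta_t|A|\|Y'\|+\Delta_t|A'|\|Y\|\\
 &+\Delta_t^2|A||A'|+|A|\bigr).
\end{aligned}
\end{equation}
Each fresh vertex contributes to at most one unordered pair. Hence, for
$\F_t$-measurable coefficients $c_{uv}$,
\begin{equation}\label{var}
 \mathrm{Var}\Bigl(\sum_{u\ne v}c_{uv}\nu_{uv}/\tau\Bigm|\F_t\Bigr)
 \le\frac C\tau\sum_{u\ne v}c_{uv}^2 .
\end{equation}

\begin{pf}(Theorem~\ref{detect}).
We compare the statistic $T$ with the number $\Phi$, where
$$
 T=\sum_{s<t}\theta^{2(t-s)}\sum_{b\in V_s}T(b^*,b^*),\qquad
 \Phi=q\sum_{s<t}(d\theta^4)^{t-s}.
$$
Let $M$ be a large constant integer. If $d\theta^4>1$, take $N=M$ and
$t=\lceil\gamma\log_dn\rceil$. If $d\theta^4=1$, take
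$t=\lfloor\frac12\log_dn\rfloor$ and $N=\lceil Mn/(td^t)\rceil$. In both cases
$q$ has the order stated in the theorem, $\Phi\ge Mn$, and $q=o(\Phi)$.

The coefficient of a pair $u,v$ in $T$ is a sum of distinct powers
$\theta^{2(t-s)}$, one for each common ancestor. Its square is at most $C$
times the sum of the squares of these powers. By~(\ref{sizes}), the squared
coefficients have expected sum at most $C\Phi$. By~(\ref{var}), in either
model,
\begin{equation}\label{noise}
 \E\bigl((T-\E(T\mid\F_t))^2;\,\alpha_t\ge1/2\bigr)\le Cn\Phi\le C\Phi^2/M .
\end{equation}
On $G_n(1)$, all the functions $Y$ vanish. So~(\ref{mean}) gives
$\E(T\mid\F_t)=O(|V_t|)$, which is $o(\Phi)$ in probability.

Now consider $G_n(W)$, and fix $K$ so large that $\HH$ is as likely as we wish.
Since $\|g_t\|_\infty\to0$ in probability, (\ref{mean}) shows that with
probability tending to 1,
$$
 \E(T\mid\F_t)\ge\sum_{s<t}\theta^{2(t-s)}\sum_{b\in V_s}
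 \Bigl(\tfrac12\|Y(b^*)\|^2-C\Delta_t^2|b^*|^2-C|b^*|\Bigr).
$$
On $\HH$ we have $\Delta_t\le CK\theta^tq/n$. By~(\ref{sizes}), the negative
terms have expected sum $O(K^2(q/n)^2\Phi+q)=o(\Phi)$ on $\HH$.

To bound the positive terms, let $\psi$ be a unit eigenfunction belonging to
$\mu_1$. It is bounded and has zero integral, so $\int\psi^+d\pi>0$. Apply
(\ref{step}) and (\ref{err}) with $\chi=1$ at all stages, and with
$\chi=\psi^+$ at the last one. For both choices of $\chi$ this gives
$$
 \E\Bigl(\Bigl|\sum_{v\in V_s}\chi(\sigma_v)-
 \alpha_0\cdots\alpha_{s-1}Nd^s\int\chi\,d\pi\Bigr|;\HH\Bigr)\le C_K\sqrt N\,d^s .
$$
For $s=0$, the bound holds by the independence of the labels. The set
$A_s=\{v\in V_s:\psi(\sigma_v)>0\}$ satisfies
$|\langle Y(A_s),\psi\rangle|=\theta\sum_{v\in V_s}\psi^+(\sigma_v)$. Now use
Lemma~\ref{growth} and Markov's inequality. For each $s$, on
$\HH\cap\{a_0\ge1/2\}$ and outside an event of probability $C_KN^{-1/2}$,
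$$
 |V_s|\le2Nd^s\qquad\text{and}\qquad\|Y(A_s^*)\|\ge cNd^s(d\theta)^{t-s},
$$
where $c$ depends only on the model. By the Cauchy--Schwarz inequality, then
$$
 \theta^{2(t-s)}\sum_{b\in V_s}\|Y(b^*)\|^2\ge
 \theta^{2(t-s)}\frac{\|Y(A_s^*)\|^2}{|V_s|}\ge\frac{c^2}2\,q(d\theta^4)^{t-s}.
$$
If $d\theta^4>1$, the term $s=0$ alone is a constant fraction of $\Phi$. If
$d\theta^4=1$, we use all $s<t$, which is allowed because $tN^{-1/2}\to0$.

Thus $\E(T\mid\F_t)\ge c_0\Phi$, with $c_0>0$ depending only on the model. The
probability of this is as close to 1 as we wish, if $K$, then $M$, and then $n$
are large. By~(\ref{noise}), the test that decides for $G_n(W)$ when
$T>c_0\Phi/2$ has arbitrarily small error probabilities. Finally, abort the
search after a large constant times $q$ queries. By Markov's inequality, this
adds an arbitrarily small error. \qed
\end{pf}

\begin{thm}\label{estimate}
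There is an algorithm with input $n,d,k,N,t$ that makes $O(Nd^t)$ queries in
expectation, returns a $k\times k$ matrix $\hat w$, and has the following
property. Consider any $k$-cluster model of expected degree $d$ such that
$d\theta^4>1$, $|\mu_1|>|\mu_2|$, and the eigenfunction $\psi$ belonging to
$\mu_1$ takes $k$ distinct values. If $d^t/n^\gamma\to\infty$ and $d^t=o(n)$,
then for every $\eps>0$,
$$
 \lim_{N\to\infty}\limsup_{n\to\infty}\,
 \P\Bigl(\min_{\iota}\max_{a,b}|\hat w_{\iota(a)\iota(b)}-w_{ab}|>\eps\Bigr)=0,
$$
where $\iota$ runs over the permutations of the clusters.
\end{thm}

\begin{pf}
Write $\mu=\mu_1$, and fix $N$ for the moment. By~(\ref{fresh}), any fixed
number of levels of the labelled search forest converges in law to those of $N$
independent random trees. In these trees every vertex has a Poisson$(d)$ number
of children, the roots have labels of law $\pi$, and a child of a vertex with
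label $a$ gets label $b$ with probability $w_{ab}/\pi_a$.

For a vertex $v$ of the limit forest, sum $\psi$ over the labels of its
descendants $i$ levels below it, and divide by $(d\mu)^i$. This is the
martingale of Kesten and Stigum~\cite{KS}. Its increments have variance
$O((d\theta^2)^{-i})$, so it has an $L^2$ limit $X_v$, and
$\E(X_v\mid\sigma_v)=\psi(\sigma_v)$. Let $X$ be the sum of $X_v$ over the $N$
roots. By the central limit theorem, $\P(X=0)\to0$ as $N\to\infty$.

Let $v$ have depth $|v|\le2$, and apply Lemma~\ref{growth} to its descendants
in $V_s$. As $n\to\infty$, the operator $(P/\mu)^{t-s}$ tends to the projection
onto $\psi$. Letting then $s\to\infty$ and $K\to\infty$, we find that
$$
 (d\mu)^{-t}Y(v^*)\to\mu(d\mu)^{-|v|}X_v\psi
$$
in law, jointly for all such $v$ and with the first two levels of the forest.
The assumption $d^t/n^\gamma\to\infty$ means that
$\sqrt n\,d^t=o((d\theta)^{2t})$. So~(\ref{mean}) and~(\ref{var}) give
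\begin{equation}\label{score}
 (d\mu)^{-2t}\,T(v^*,V_t)\to\mu^2(d\mu)^{-|v|}X_vX .
\end{equation}

We also need the sign of $\mu$. Let $T'$ be $2/p$ times the number of edges
inside $V_t$, minus $|V_t|(|V_t|-1)$. These pairs are unexposed given $\F_t$.
Hence $T'$ has conditional variance $O(n|V_t|^2)$ and conditional mean
$$
 \sum_{i:\,\mu_i\ne0}\mu_i^{-1}\langle Y(V_t),\psi_i\rangle^2+O(|V_t|),
$$
where the $\psi_i$ are orthonormal eigenfunctions of $P$. Thus
$(d\mu)^{-2t}T'\to\mu X^2$, jointly with~(\ref{score}). Define the scores
$$
 x_v=(\mathrm{sign}\,T')^{|v|}\,T(v^*,V_t),\qquad v\in V_1\cup V_2 .
$$
By Skorokhod's representation, we may regard the above convergences as almost
sure. On $\{X\ne0\}$, we then have $x_v/\lambda_{|v|}\to X_v$, where the two
numbers $\lambda_l=\mu^2(d\theta)^{2t-l}X$ $(l=1,2)$ have the same sign.

For $0\le i,j<2k$, the algorithm computes
$$
 \hat m_{ij}=\frac1{Nd^{i+j+1}}\sum x_{u_1}\cdots x_{u_i}\,x_{v_1}\cdots x_{v_j}.
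$$
The sum runs over the roots $o$, the children $o'$ of $o$, the sequences
$u_1,\dots,u_i$ of distinct children of $o$ other than $o'$, and the sequences
$v_1,\dots,v_j$ of distinct children of $o'$. Form the same expression in the
limit forest, with $X_v$ in place of $x_v$. Given the labels of $o$ and $o'$,
its factors are independent, with means $\mu\psi(\sigma_o)$ and
$\mu\psi(\sigma_{o'})$. The factorial moments of the Poisson law are the powers
of $d$. So, as $N\to\infty$, the law of large numbers gives the limit
$$
 m_{ij}=\sum_{a,b}w_{ab}\,(\mu\psi(a))^i(\mu\psi(b))^j .
$$

It remains to invert these moments, which we do by Prony's classical method.
The numbers $m_{i0}$ are the moments of a positive measure with exactly $k$
atoms. Its $k\times k$ Hankel matrix is nonsingular, and its atoms
$y_1<\dots<y_k$ are the roots of the monic polynomial of degree $k$ orthogonal
to all lower degrees. In the same way, the numbers $m_{0j}$ give atoms
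$y'_1<\dots<y'_k$. The Vandermonde system
$$
 m_{ij}=\sum_{a,b}\hat w_{ab}\,y_a^i(y'_b)^j\qquad(0\le i,j<k)
$$
then has the unique solution $\hat w=w$, up to the order of the clusters.

This procedure is defined and continuous in a neighbourhood of $(m_{ij})$. If
the moments are multiplied by $\lambda_1^i\lambda_2^j$ with
$\lambda_1\lambda_2>0$, its output is unchanged, except that the order of the
clusters may be reversed. The algorithm applies it to $(\hat m_{ij})$, and
returns an arbitrary matrix if it is undefined. Letting first $n$ and then $N$
tend to infinity proves the theorem. \qed
\end{pf}

\begin{rem}
The matrix $\M_D$ depends continuously on $(w_{ab})$. Hence the symmetrized
$\hat w$ estimates every $\mu_i$, including those with $d\mu_i^2<1$. It also
estimates the eigen-subspace of $\M_D$ belonging to any set of eigenvalues
separated from the others. The exponent $\gamma$ cannot be lowered: by
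Theorem~\ref{lower}, with $n^{\gamma'}$ queries, $\gamma'<\gamma$, any two
models of degree $d$ and norm at most $\theta$ are indistinguishable. If
$\theta$ is unknown, one may take $d^t$ of order $n/\log n$.
\end{rem}

\section{Summary}

For bounded kernels with constant expected degree $d>1$ and $0<\theta<1$, the
single number $d\theta^4$ decides whether a vanishing fraction of the graph
reveals any structure. Below 1, every selection procedure fails, regardless of
its running time. At 1, each level of a search tree gives a weak signal, and
logarithmically many levels together are enough for detection. Above 1, a
polynomially small fraction suffices. Under the conditions of
Theorem~\ref{estimate}, it even determines the whole normalized modularity
matrix of the model.

Some questions are not settled here. For $d\theta^4=1$, we place the cost of
detection only between $n^{1-o(1)}$ and $O(n/\log n)$, and we give no estimator
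of the spectrum. Nor do we find the cost of the lower eigenvalues when the
leading eigenvalue is not strictly dominant or its eigenvector fails to
separate the clusters.

\begin{thebibliography}{99}

\bibitem{ALS} E. Abbe, S. Li, A. Sly, Learning sparse graphons and the
generalized Kesten--Stigum threshold, Ann. Statist. 51 (2023).

\bibitem{Basu} S. Basu, M. Mukherjee, L. Oettershagen, S. Thejaswi,
Query-limited community recovery in stochastic block models, arXiv:2606.02055.

\bibitem{BOT} A. Bogdanov, K. Obata, L. Trevisan, A lower bound for testing
3-colorability in bounded-degree graphs, in: Proc. FOCS 2002.

\bibitem{Bolla} M. Bolla, Modularity spectra, eigen-subspaces, and structure of
weighted graphs, European J. Combin. 35 (2014).

\bibitem{BJR} B. Bollob\'as, S. Janson, O. Riordan, The phase transition in
inhomogeneous random graphs, Random Structures Algorithms 31 (2007).

\bibitem{BLM} C. Bordenave, M. Lelarge, L. Massouli\'e, Nonbacktracking
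spectrum of random graphs: community detection and nonregular Ramanujan graphs,
Ann. Probab. 46 (2018).

\bibitem{Chip} A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, Y. Peres,
Testing graph clusterability: algorithms and lower bounds, in: Proc. FOCS 2018,
arXiv:1808.04807.

\bibitem{CPS} A. Czumaj, P. Peng, C. Sohler, Testing cluster structure of
graphs, in: Proc. STOC 2015.

\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore, L. Zdeborov\'a, Asymptotic
analysis of the stochastic block model for modular networks and its algorithmic
applications, Phys. Rev. E 84 (2011).

\bibitem{PKL} V. H. de la Pe\~na, M. J. Klass, T. L. Lai, Self-normalized
processes: exponential inequalities, moment bounds and iterated logarithm laws,
Ann. Probab. 32 (2004).

\bibitem{Gluch} G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, C. Sohler,
Spectral clustering oracles in sublinear time, in: Proc. SODA 2021.

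\bibitem{GR1} O. Goldreich, D. Ron, Property testing in bounded degree graphs,
Algorithmica 32 (2002).

\bibitem{GR2} O. Goldreich, D. Ron, On testing expansion in bounded-degree
graphs, in: Studies in Complexity and Cryptography, Springer, 2011.

\bibitem{KS} H. Kesten, B. P. Stigum, Additional limit theorems for
indecomposable multidimensional Galton--Watson processes, Ann. Math. Statist.
37 (1966).

\bibitem{Mas} L. Massouli\'e, Community detection thresholds and the weak
Ramanujan property, in: Proc. STOC 2014.

\bibitem{MS} C. McDiarmid, F. Skerman, Modularity of Erd\H{o}s--R\'enyi random
graphs, Random Structures Algorithms 57 (2020), arXiv:1808.02243.

\bibitem{Mel} N. Melissaris, Testing expansion without connectivity via return
probabilities, arXiv:2611.32677.

\bibitem{MNS} E. Mossel, J. Neeman, A. Sly, Reconstruction and estimation in
the planted partition model, Probab. Theory Related Fields 162 (2015).

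\bibitem{Yos} Y. Yoshida, Lower bounds on query complexity for testing
bounded-degree CSPs, in: Proc. CCC 2011.

\end{thebibliography}

\end{document}
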